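# Marginalization in Multiplicative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplicative model with $m$ conjunctive elements can take $2^m$ different values. The paper shows that normalization removes most of this freedom. A conditional probability table that has such a model, over $n$ variables with domains of bounded size, has at most $(2n)^{\mathrm{polylog}(m)}$ distinct rows, whatever the values of the parameters. From this an exact inference algorithm is derived for conjunctive models with bounded domains and strictly positive rational parameters. Along a given elimination order, it runs in time quasi-polynomial in the input length and in the size of the *smallest* conjunctive models of the intermediate marginals, which are not supplied to it. The paper ends with examples showing that this guarantee extends neither to zero parameters nor to maximization, unless satisfiability has a randomized quasi-polynomial algorithm.

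## 1 Introduction

Variable elimination computes the marginals of a probabilistic model by summing out one variable at a time [7]. Its cost depends on how the intermediate functions are stored. Full tables lead to a cost exponential in the tree-width. The decision trees of Boutilier et al. (1996) [3] and the contextual factors of Poole & Zhang (2003) [14] do better when conditional probability tables contain repeated rows.

Wexler & Meek (2008) [16] proposed a broader representation, the multiplicative model. It attaches a parameter to each of a set of propositions, and the value of an instance is the product of the parameters of the propositions it satisfies. When the propositions are conjunctions, this covers tables, decision trees and log-linear models. It also covers functions without any repetition. For instance, the probability of a negative finding in a noisy-OR function of $n$ causes has $n+1$ parameters and, in general, $2^n$ values.

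To sum out a variable, their algorithm closes the relevant propositions under conjunction, computes a parameter for each member of the closure, and discards the parameters that equal one. Its cost therefore depends on the representation it starts from, and they suggest regarding the minimum over all representations as the complexity of the problem. Later structural results, such as the algorithm of Brault-Baron, Capelli & Mengel (2015) [4] for $\beta$-acyclic models, also rest on the form of the input.

In this paper we ask two questions that, to our knowledge, have not been considered. *What must a small model look like if its marginal also has a small model? And if small models of the marginals exist, can they be found?* The difficulty is that special parameter values can make an exponentially large closure cancel. Younes (1996) [17] and Montúfar & Rauh (2016) [12] showed how to tune the interactions created by summing out a variable, and many of these can be made arbitrarily small at once. We need to limit what any tuning can cancel exactly.

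If a strictly positive function and its marginal have small models, then so does their quotient, which is a conditional probability table. We show that every such table with $m$ conjunctions and bounded domains has only quasi-polynomially many distinct rows (Theorem 1). Thus small marginals can occur only together with repeated rows. We know of no earlier bound below exponential. The rows solve a linear equation in a multiplicative group of rank at most $m$, but the general bounds for such equations, by Beukers & Schlickewei (1996) [2] and by Evertse, Schlickewei & Schmidt (2002) [10], are themselves exponential in $m$.

We then give an inference algorithm for bounded domains and strictly positive rational parameters (Theorem 3). For a given elimination order, it comes within a quasi-polynomial of every procedure that stores the marginals as conjunctive models, even one that starts from the best representation of the input. The constants are very large, so this is a statement about complexity rather than a practical method.

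The proofs combine a theorem of [10] on heights of algebraic numbers with methods from Boolean complexity. We use the Markov-inequality argument of Nisan & Szegedy (1994) [13] and the decision-tree construction of Nisan and Smolensky, presented in [5]. We also use variants of the rank method of Ehrenfeucht & Haussler (1989) [8] and of the adaptive restrictions of Chattopadhyay, Dahiya & Lovett (2025) [6]. Those works concern functions known to take two values. Here the number of values is the quantity to be bounded.

## 2 Multiplicative models of conditional distributions

Let $X=\{X_1,\dots,X_n\}$, $n\ge1$, be variables whose domains have between 2 and $d$ values. Logarithms of sizes are to base 2, and $O_q(\cdot)$ hides a constant that depends only on $q$.

**Definition 1 (Term)** *A term is a conjunction $s=\bigwedge_i (X_i\in H_i)$ with $\emptyset\ne H_i\subseteq dom(X_i)$. It constrains $X_i$ if $H_i\neq dom(X_i)$, and its width is the number of variables it constrains. Its indicator function is denoted $[s]$.*

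**Definition 2 (Model)** *A model of a function $\psi(X)\ge0$ is a set $S$ of terms with parameters $\gamma_s\geq 0$ such that $\psi(x)$ is the product of $\gamma_s$ over the terms $s\in S$ satisfied by $x$. Its size is $|S|$.*

These are the multiplicative models of [16] whose elements are terms. Negative parameters add nothing, since they can be replaced by their absolute values.

We also call $h=\sum_{s\in S}\gamma_s[s]$ a model when $h$ and the $\gamma_s$ take values in an abelian group written additively. For strictly positive functions, Definition 2 is the case of the group $(\mathbb R_{>0},\cdot)$.

**Definition 3 (Row)** *The row of a conditional distribution $P(V|X)$ at $x$ is the vector $(P(v|x))_{v\in dom(V)}$. A function $h(X)$ is a function of the row if it takes equal values at instances with equal rows.*

**Theorem 1** *For every $q\geq2$ there is a constant $c_q$ with the following property. Let $V$ have at most $q$ values, let $P(V|X)$ have a model of size at most $m$, where $m\ge1$, and put*

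$$t=\lfloor c_q\log^{4q}(2m)\rfloor .$$

*Then $P(V|X)$ has at most $(nd)^t$ distinct rows. Moreover, every function of the row with values in an abelian group has a model of size at most $(nd)^t$.*

Zero parameters and terms of any width are allowed. The next two examples show that the rows can far outnumber the terms, and that the restriction to terms is necessary.

**Example 1** *Let $X_i$ take $r$ values in the interval $(i,i+1)$, for $i=1,\dots,4$, with all $4r$ numbers algebraically independent. By the cross-ratio identity,*

$$P(0|x)=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)},\qquad P(1|x)=\frac{(x_3-x_2)(x_4-x_1)}{(x_3-x_1)(x_4-x_2)}$$

*sum to one. Each of the six differences needs $r^2$ terms, and by unique factorization all $r^4$ rows differ. Thus $m$ terms can give $m^2/36$ rows.*

We do not know whether the true bound for fixed $q$ is polynomial.

**Example 2** *Suppose arbitrary propositions are allowed in place of terms. We use a pigeonhole argument in the manner of Erdős, Stewart & Tijdeman (1988) [9]. For large $n$ there are at least $n^{2n}$ products of $n$ distinct primes among the first $n^3$ primes, each at most $n^{3.3n}$. Some difference $b>0$ therefore occurs for at least $n^{0.7n}/4\ge 2^n$ pairs of such products. Index $2^n$ of these pairs by $x\in\{0,1\}^n$, so that $a(x)+b=c(x)$, and put $P(0|x)=a(x)/c(x)$ and $P(1|x)=b/c(x)$.*

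*All $2^n$ rows differ. Yet $2n^3+1$ propositions suffice: "$V=1$" with parameter $b$, and for each prime $\pi$ the propositions "$V=0$ and $\pi$ divides $a(x)$" and "$\pi$ divides $c(x)$", with parameters $\pi$ and $1/\pi$.*

We prove Theorem 1 by first treating narrow terms over binary variables, and then reducing the general case to this one.

### 2.1 Models of bounded width

A function $h$ from $\{0,1\}^n$ to an abelian group has a unique expansion $h=\sum_I h_I\prod_{i\in I}x_i$, which in multiplicative notation is the positive model of [16]. The *degree* of $h$ is the largest $|I|$ with $h_I\ne0$, and is zero for constants. A set $I$ of this size with $h_I\ne0$ is a *top set*.

A model of width at most $k$, or a decision tree of depth at most $k$, gives degree at most $k$. Fixing variables yields a *subcube* and does not raise the degree. Fixing variables outside a top set $I$ leaves $h_I$ unchanged.

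**Theorem 2** *Let $V$ have at most $q$ values and let the $X_i$ be binary. If each function $P(v|\cdot)$ has a model whose terms have width at most $k$, where $k\ge1$, then the row is computed by a decision tree of depth $O_q(k^{4q})$.*

#### 2.1.1 Subcubes with little variation

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. The first lemma finds a subcube on which several maps of low degree each stay close to a line.

**Lemma 1** *Let $G_1,\dots,G_R$ be maps of degree at most $k$ from a cube to finite-dimensional real coordinate spaces. Let $0<\epsilon\le1$, and let $U_1,\dots,U_b$ be disjoint sets of variables with $b\ge(14R^2k^2/\epsilon)^2$. Then there are a point $x^0$ and an index $j$ such that, for every $i$ and every $x$ that agrees with $x^0$ outside $U_j$, some real $\lambda$ satisfies*

$$\|G_i(x)-\lambda G_i(x^0)\|\le\epsilon\,(1+\|G_i(x)\|).$$

**Proof.** Put $\tilde G_i=(1,G_i)$ and $G=\tilde G_1\otimes\cdots\otimes\tilde G_R$. Then $G$ has degree at most $\Delta=Rk$, and $\|G(x)\|=\prod_i\|\tilde G_i(x)\|$. Choose $x^0$ to maximize $\|G\|$, and let $\nu=\|G(x^0)\|$. Among the points that agree with $x^0$ outside $U_j$, let $x^j$ maximize $\|G(x)-G(x^0)\|$, and put $a_j=G(x^j)-G(x^0)$.

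For $z\in\{0,1\}^b$, let $g(z)$ be the value of $G$ at the point that equals $x^j$ on $U_j$ whenever $z_j=1$, and equals $x^0$ elsewhere. The multilinear extension of $g$ has degree at most $\Delta$. Its values on $[0,1]^b$ are convex combinations of values of $G$, so they have norm at most $\nu$.

For a set of indices $J$, the derivative of $\tau\mapsto g(\tau\mathbf 1_J)$ at zero is $\sum_{j\in J}a_j$. Markov's inequality states that a real polynomial $p$ of degree at most $\Delta$ satisfies $|p'(0)|\le2\Delta^2\max_{[0,1]}|p|$. Applying it to linear functionals of $g$ gives $\|\sum_{j\in J}a_j\|\le2\Delta^2\nu$. Hence $\|\sum_j\sigma_ja_j\|\le4\Delta^2\nu$ for all signs $\sigma_j=\pm1$.

For uniformly random signs and real numbers $u_j$, the Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E\Big|\sum_j\sigma_ju_j\Big|\ \ge\ \Big(\tfrac13\sum_ju_j^2\Big)^{1/2}\ \ge\ (3b)^{-1/2}\sum_j|u_j| .$$

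Summing over coordinates, we get $\sum_j\|a_j\|\le4\sqrt{3b}\,\Delta^2\nu$. So some $j$ has $\|a_j\|\le7\Delta^2\nu/\sqrt b\le\epsilon\nu/2$. For $x$ that agrees with $x^0$ outside this $U_j$, we have $\|G(x)\|\ge\nu/2$, and therefore

$$\|G(x)-G(x^0)\|\le\epsilon\|G(x)\|. \qquad (1)$$

Fix $i$, and contract each tensor factor $l\ne i$ with the sign vector of $\tilde G_l(x)$. This linear map does not increase the norm. It sends $G(x)$ to $\mu\tilde G_i(x)$, where $\mu=\prod_{l\ne i}\|\tilde G_l(x)\|>0$, and it sends $G(x^0)$ to some multiple $\mu'\tilde G_i(x^0)$. Applying it in Eq. 1 and dividing by $\mu$ proves the claim with $\lambda=\mu'/\mu$. ∎

#### 2.1.2 Strictly positive tables

Let $K$ be a number field, with the normalized absolute values $|\cdot|_w$ used in [10] to define the absolute logarithmic height $\mathrm{ht}$. For $y\in(K^*)^r$, let $\ell(y)$ be the vector of all numbers $\ln|y_i|_w$. It has finite support, and $\ell$ turns coordinatewise products into sums. By Eqs. 7.3–7.5 of [10], the norm $\|\ell(y)\|$ does not depend on $K$, and

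$$\mathrm{ht}(y)\le\tfrac12\|\ell(y)\|\le r\cdot\mathrm{ht}(y). \qquad (2)$$

We use the following case of Theorem 2.1 of [10].

> *Let $r\ge2$, let $\Lambda$ be a subgroup of $(\overline{\mathbb Q}^*)^r$ of rank at most one, and let $\delta_r=r^{-1}\exp(-(4r)^{3r})$. Consider the solutions of $y_1+\dots+y_r=1$ of the form $y=uz$, with $u\in\Lambda$, $z\in(\overline{\mathbb Q}^*)^r$ and $\mathrm{ht}(z)\le\delta_r(1+\mathrm{ht}(u))$. They lie in the union of at most $\exp(2(5r)^{3r})$ proper linear subspaces of $\overline{\mathbb Q}^r$.*

**Lemma 2** *For every $q\ge2$ there are $\epsilon\in(0,\frac14]$ and an integer $B$ such that the following holds for every $K$, every $2\le r\le q$ and every $y^0\in(K^*)^r$. The points $y\in(K^*)^r$ with $\sum_iy_i=1$ that satisfy*

$$\|\ell(y)-\lambda\ell(y^0)\|\le\epsilon(1+\|\ell(y)\|)$$

*for some real $\lambda$ lie in at most $B$ hyperplanes through the origin of $\overline{\mathbb Q}^r$.*

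**Proof.** Take $\epsilon=\delta_q/(4q)$ and $B=\lceil\exp(2(5q)^{3q})\rceil$. Let $\Lambda$ consist of the points that have a positive integer power in the group generated by $y^0$. It has rank at most one.

At the price of replacing $\epsilon$ by $2\epsilon$, we may take $\lambda$ to be a rational number $a/a'$ with $a'>0$. Choose $u\in\Lambda$ with $u^{a'}=(y^0)^a$, and put $z=y/u$. Then

$$\|\ell(z)\|=\|\ell(y)-\lambda\ell(y^0)\|\le2\epsilon(1+\|\ell(u)\|+\|\ell(z)\|),$$

so $\|\ell(z)\|\le4\epsilon(1+\|\ell(u)\|)$. By Eq. 2, $\mathrm{ht}(z)\le4r\epsilon(1+\mathrm{ht}(u))\le\delta_r(1+\mathrm{ht}(u))$, and the quoted theorem applies. ∎

**Definition 4 (Active set)** *A set $I$ of variables is active for a function if the function remains non-constant however the variables outside $I$ are fixed.*

**Lemma 3** *Let $p=(p_1,\dots,p_q)$ be strictly positive functions on a cube with $\sum_vp_v=1$, and let each $\ln p_v$ have degree at most $k$, where $k\geq1$. Then any family of disjoint active sets for $p$ has $O_q(k^{4q-2})$ members.*

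**Proof.** For $q=1$ there are no active sets, so let $q\ge2$.

We may assume that all values $p_v(x)$ are algebraic. Indeed, the vanishing of a coefficient of $\ln p_v$ is an equality between two products of these values. Thus the hypotheses, together with the pattern of equal and unequal values, form a finite system of polynomial equations and inequalities over $\mathbb Z$. By Tarski's transfer principle, the system has a solution in real algebraic numbers. This solution has the same active sets.

Take $\epsilon$ and $B$ from Lemma 2, and put

$$R=B^{q-1},\qquad b=\lceil14R^2k^2/\epsilon\rceil^2,\qquad a=2R^2k^2+1.$$

Since $ab^{q-1}=O_q(k^{4q-2})$, it suffices to derive a contradiction from $ab^{q-1}$ disjoint active sets.

Let $y(x)=(1,p_1(x),\dots,p_q(x))$. It lies in the $q$-dimensional space $E_0\subset\overline{\mathbb Q}^{q+1}$ defined by $y_0=y_1+\dots+y_q$. For $j=0,\dots,q-1$ we construct a subcube $Q_j$ with two properties:

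- all variables of $ab^{q-1-j}$ of the active sets are free in $Q_j$;
- $y(Q_j)$ is covered by at most $B^j$ subspaces of $E_0$, each of dimension at most $q-j$.

The whole cube serves as $Q_0$. Given $Q_j$ with $j<q-1$, discard the subspaces that miss $y(Q_j)$, and let $E$ be a remaining subspace of dimension at least two.

We claim that some linear relation of minimal support among the coordinates on $E$ involves at least three coordinates. No coordinate vanishes on $E$, since $E$ contains a strictly positive point. Relations of minimal support span all relations. If each involved only two coordinates, then the part of $y_0-y_1-\dots-y_q$ within each class of proportional coordinates would vanish on $E$. For a class that does not contain $y_0$, this is impossible at a positive point. So there would be only one class, and $E$ would be a line. This proves the claim.

Write such a relation as $y_{i_0}=\sum_{l=1}^rc_ly_{i_l}$, with $2\le r\le q$ and all $c_l\ne0$. By minimality, $y_{i_1},\dots,y_{i_r}$ are linearly independent on $E$. For *every* $x\in Q_j$ define

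$$y^E(x)=\big(c_l\,y_{i_l}(x)/y_{i_0}(x)\big)_{l=1}^r,\qquad G_E(x)=\ell(y^E(x)),$$

using a number field that contains all these numbers. The map $y^E$ has degree at most $k$ as a map into a multiplicative group. Since $\ell$ is a homomorphism, $G_E$ has degree at most $k$ as well.

Divide the $ab^{q-1-j}$ active sets into $b$ equal groups, with unions $U_1,\dots,U_b$. Apply Lemma 1 to the at most $R$ maps $G_E$. Let $Q_{j+1}$ consist of the points that agree with the resulting $x^0$ outside the selected group.

If $x\in Q_{j+1}$ and $y(x)\in E$, then the coordinates of $y^E(x)$ sum to one. Lemma 2, with $y^0=y^E(x^0)$, places $y^E(x)$ in one of $B$ hyperplanes. Each hyperplane gives a nonzero linear relation among $y_{i_1},\dots,y_{i_r}$, and hence a proper subspace of $E$. Replace each $E$ by these subspaces, and keep the subspaces that were already lines. This completes the step.

A line contains at most one point with $y_0=1$, so $p$ takes at most $R$ values on $Q_{q-1}$. Fix $x^*\in Q_{q-1}$, and let $\chi$ be the indicator of $p(x)=p(x^*)$ on this subcube. For each other value of $p$, take an affine function of a suitable $\ln p_v$ that vanishes at that value and equals one at $x^*$. Their product is $\chi$, which therefore has degree at most $Rk$.

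Within each of the $a$ remaining active sets, we can change $x^*$ so as to change $\chi$. But by Nisan & Szegedy [13], a Boolean function of degree $\Delta$ has at most $2\Delta^2$ disjoint sets of variables whose flipping changes its value at a given point. This contradicts $a>2R^2k^2$. ∎

#### 2.1.3 Construction of the decision tree

**Proof of Theorem 2.** Call a term in the model of $P(v|\cdot)$ a *zero term* of $v$ if its parameter is zero. Let $\alpha_v>0$ be the function represented by the other terms.

For a subcube $Q$, let $k_v(Q)$ be the maximum of the degree of $\ln\alpha_v$ on $Q$ and the widths on $Q$ of the zero terms of $v$ that are satisfiable in $Q$. This number is at most $k$ and does not increase when $Q$ shrinks. If it is zero, then $P(v|\cdot)$ is constant on $Q$.

Suppose the queries made so far define a subcube $Q$ on which the row is not constant. Choose $x^*\in Q$ whose row has a support $T$ that is minimal under inclusion. For some $v\in T$ the function $P(v|\cdot)$ is not constant on $Q$. Otherwise the entries in $T$ would sum to one throughout $Q$, and the row would be constant. Fix this $v$, and note that $k_v(Q)\ge1$.

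For each $u\notin T$, choose a zero term of $u$ satisfied by $x^*$. Let $W$ be the set of at most $qk$ free variables that these terms constrain, and obtain $Q'$ from $Q$ by fixing $W$ as in $x^*$. Every row on $Q'$ has support contained in $T$, and by minimality equal to $T$. This has two consequences. First, $(\alpha_u)_{u\in T}$ satisfies the hypotheses of Lemma 3 on $Q'$. Second, no zero term of $v$ is satisfiable in $Q'$, so each one that is satisfiable in $Q$ constrains a variable of $W$.

If $\ln\alpha_v$ is not constant on $Q$, take a maximal family of its top sets on $Q$ that are disjoint from each other and from $W$. Each of them is active on $Q'$, so there are $O_q(k^{4q-2})$ of them.

Query $W$ and all variables of this family, which makes $O_q(k^{4q-1})$ queries. The queried variables meet every nonempty top set of $\ln\alpha_v$ and every zero term of $v$ satisfiable in $Q$. Hence $k_v$ decreases whatever the answers are. Since initially $\sum_vk_v\le qk$, the row is constant after at most $qk$ such rounds. ∎

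### 2.2 Models of unbounded width

Let $h(X)$ take values in an abelian group, and let $h_a$ denote $h$ with its first variable fixed to $a$.

**Definition 5 (Rank)** *The zero function has rank $-1$, and a nonzero function of no variables has rank $0$. Otherwise $rk(h)$ is the larger of*

$$\max_a\ rk(h_a)\qquad\text{and}\qquad 1+\max_{a\ne b}\ \min\{rk(h_a),\,rk(h_b),\,rk(h_b-h_a)\}.$$

#### 2.2.1 Functions of small rank

Algorithm 1 builds a small model of a function of small rank. It follows the search of Ehrenfeucht & Haussler [8], but may replace a branch by a difference of two branches, as in the Davio expansions of logic synthesis.

---

**Algorithm 1**: Compress$(h,t)$

**Input**: A function $h$ and an integer $t\ge-1$.
**Output**: A model of $h$, or failure.

1. **if** $h=0$ **then** return the empty model;
2. **if** $t<0$ **then** fail;
3. **if** $h$ has no variables **then** return the term $\top$ with parameter $h$;
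4. run Compress$(h_b,t-1)$ for all $b$, and Compress$(h_b-h_a,t-1)$ for all $a\ne b$;
5. choose $a$ such that, for each $b\neq a$, the call for $h_b$ or for $h_b-h_a$ succeeded; fail if there is no such $a$;
6. $H\leftarrow\{a\}\cup\{b:\text{the call for }h_b\text{ failed}\}$;
7. run Compress$(h_a,t)$, and fail if it fails;
8. return the model given by
$$[X_1\in H]\,h_a+\sum_{b\in H\setminus\{a\}}[X_1=b]\,(h_b-h_a)+\sum_{b\notin H}[X_1=b]\,h_b .$$

---

**Lemma 4** *For $t\ge0$, Compress$(h,t)$ makes at most $(3nd^2)^{t+1}$ calls, and it succeeds if $rk(h)\le t$. Whenever it succeeds, it returns a model of $h$ of size at most $(nd)^t$, in which each parameter is a signed sum of at most $2^t$ values of $h$.*

**Proof.** The expression in Line 8 equals $h$. Suppose $rk(h)\le t$, and let $a$ maximize $rk(h_a)$. By Definition 5, for each $b\ne a$ one of $h_b$ and $h_b-h_a$ has rank at most $t-1$. By induction, Line 5 therefore has a valid choice. Line 7 succeeds for any choice, since every $h_a$ has rank at most $t$.

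The largest output size $N$ and the largest number of calls $T$ satisfy

$$N(n,t)\le N(n-1,t)+(d-1)N(n-1,t-1),$$
$$T(n,t)\le1+T(n-1,t)+d^2\,T(n-1,t-1),$$

with $N(n,-1)=0$ and $N(0,t)=T(0,t)=T(n,-1)=1$. Hence $N(n,t)\le\sum_{j\le t}\binom nj(d-1)^j\le(nd)^t$ and $T(n,t)\le(3nd^2)^{t+1}$. Finally, taking a difference lowers the budget by one, so a parameter returned in Line 3 results from at most $t$ differences. ∎

#### 2.2.2 Reduction to bounded width

A *restriction* $\sigma$ either fixes each variable or confines it to two of its values, which we identify with 0 and 1. It turns $h$ into a function $h|_\sigma$ on a cube. We call $\sigma$ *$k$-narrow* for a set of terms if each of the terms is either false on this cube or has width at most $k$ on it. The next lemma adapts the restriction method of [6].

**Lemma 5** *Let $S$ be a set of at most $m$ terms, and let $k=\lceil\log(2m)\rceil$. If $h|_\sigma$ has degree at most $D$ for every $\sigma$ that is $k$-narrow for $S$, then $rk(h)\le6D+15$.*

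**Proof.** Let $t=rk(h)\ge16$. We draw $\sigma$ one variable at a time. We maintain a function $g$ of the remaining variables and a counter $u$ with $rk(g)\ge u\ge0$, starting from $g=h$ and $u=t$.

If some $g_a$ has rank at least $u$, fix the current variable to $a$ and continue with $g_a$. This is always possible when $u=0$. Otherwise there are $a\ne b$ such that $g_a$, $g_b$ and $g_b-g_a$ all have rank at least $u-1$. Decrease $u$ by one, and continue with one of these three functions chosen uniformly. Accordingly, fix the variable to $a$, fix it to $b$, or leave it free on $\{a,b\}$.

At the end $g$ is a nonzero constant, so $u=0$ and exactly $t$ random choices were made. Up to sign, this constant is the coefficient in $h|_\sigma$ of the product of all free variables. Thus the degree of $h|_\sigma$ is the number of free variables, which is binomial with parameters $t$ and $1/3$. By Chebyshev's inequality, it is below $t/6$ with probability at most $8/t\le1/2$.

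For $s\in S$, let $Y_s$ be zero if $s$ has been falsified. Otherwise let $Y_s=2^w$, where $w$ is the number of variables left free so far on which $s$ accepts only one of the two values. A deterministic step does not increase $Y_s$, and neither does a random step in which $s$ accepts both or neither of $a,b$. If $s$ accepts exactly one of them, then $Y_s$ is multiplied by $0$, $1$ or $2$ with equal probabilities. So the final expectation of $Y_s$ is at most one, and $\sigma$ fails to be $k$-narrow with probability at most $m2^{-k-1}\le1/4$.

Some $k$-narrow restriction therefore leaves degree at least $t/6$, which gives $t\le6D$. ∎

**Proof of Theorem 1.** Let $S$ consist of the terms in the model of $P(V|X)$, with the conditions on $V$ deleted, and let $k=\lceil\log(2m)\rceil$. Under a restriction that is $k$-narrow for $S$, Theorem 2 gives a decision tree of depth $D=O_q(k^{4q})$ for the row. Every function of the row then has degree at most $D$. By Lemma 5, for a suitable $c_q$,

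$$rk(h)\le t=\lfloor c_q\log^{4q}(2m)\rfloor\quad\text{for every function $h$ of the row.}\qquad(3)$$

Lemma 4 now gives a model of $h$ of size at most $(nd)^t$.

Let there be $M$ distinct rows, and let $h(x)\in\mathbb Z^M$ be the unit vector that names the row at $x$. The parameters of any model of $h$ generate a group that contains all $M$ unit vectors. So there are at least $M$ parameters, and $M\le(nd)^t$. ∎

## 3 Inference when the marginals are small

Consider a model of a function $\psi(X_1,\dots,X_n)$ with strictly positive rational parameters and domains of size at most $q$. Let $L$ be its length in bits, including a listing of the domains. Eliminating the variables in the given order produces the marginals

$$\psi_0=\psi,\qquad \psi_j=\sum_{X_j}\psi_{j-1},$$

and $\psi_n$ is the normalizing constant. Evidence is handled by substituting it into $\psi$ beforehand, and query variables by placing them last in the order.

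**Theorem 3** *There is a deterministic algorithm that, given such a model and an index $J\le n$, computes exact models of $\psi_1,\dots,\psi_J$. If each of $\psi_0,\dots,\psi_J$ has some model of size at most $m$, where $m\geq 1$, then its running time is*

$$L^{O(1)}\,(nq)^{O_q(\log^{4q}(2m))}.$$

*Neither $m$ nor these models are given to the algorithm.*

The algorithm applies Algorithm 2 to $X_1,\dots,X_J$ in turn, with a budget $t$. It begins with $t=0$, and after any failure it starts over with $t+1$. We first prove its correctness and then analyze its complexity.

---

**Algorithm 2**: SumOut$(V,\varphi,t)$

**Input**: A model of $\varphi(V,Y)$ with strictly positive rational parameters, and a budget $t$.
**Output**: A model of $\sum_V\varphi$, or failure. The algorithm fails whenever one of its calls to Compress fails.

1. fix $v_0\in dom(V)$, and compute a model of an integer function $f(Y)$ whose value encodes the ratios $\varphi(v,y)/\varphi(v_0,y)$, $v\in dom(V)$;
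2. **for** $i=1,2,\dots$ compute a model of $f^i$ by Compress$(f\cdot f^{i-1},t)$, until $1,f,\dots,f^i$ are linearly dependent; fail if this has not happened by $i=(nq)^t$;
3. $C\leftarrow$ the roots of the polynomial given by this dependence;
4. **for** $c\in C$ **do**
5. &emsp; write $\chi_c=\prod_{c'\in C\setminus\{c\}}\frac{f-c'}{c-c'}$ as a linear combination of the stored powers of $f$, and apply Compress$(\chi_c,t)$;
6. &emsp; $\kappa_c\leftarrow$ the sum of the ratios encoded by $c$;
7. return Compress$\big(\varphi(v_0,Y)\prod_{c\in C}\kappa_c^{\chi_c(Y)},\,t\big)$, computed in the group $(\mathbb Q_{>0},\cdot)$.

---

### 3.1 Correctness of the elimination procedure

We first specify Line 1. Factor refinement [1] finds, in polynomial time, pairwise coprime integers greater than one such that every parameter is a product of integer powers of them. The exponents are unique, so $\varphi$ can be regarded as a function with values in a group $\mathbb Z^r$.

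Let $F(y)$ list the exponent vectors of all the ratios $\varphi(v,y)/\varphi(v_0,y)$. Fixing $V$ and subtracting gives a model of $F$ with no more terms than the input. Let $w$ be the sum of the norms of its parameters, which bounds every coordinate of $F$, and put

$$f=\sum_i(2w+1)^{i-1}F_i .$$

The coordinates of $F(y)$ are the digits of $f(y)$ in the balanced expansion to base $2w+1$. Thus $f(y)$ determines, and is determined by, the row at $y$ of the conditional distribution $\varphi/\sum_V\varphi$.

If $f$ takes $M$ values, then by the Vandermonde determinant the first dependence in Line 2 occurs at $i=M$. The roots of its polynomial are exactly the values of $f$. Hence $\chi_c$ is the indicator of $f=c$. By Lemma 4 its compressed model has integer parameters, so raising $\kappa_c$ to these parameters gives a model of $\kappa_c^{\chi_c}$ over $\mathbb Q_{>0}$.

At a point with $f(y)=c$, the function in Line 7 equals $\varphi(v_0,y)\kappa_c=\sum_v\varphi(v,y)$. So every model returned is correct, whatever the budget.

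### 3.2 Complexity of the elimination procedure

We show first that a small budget suffices. Consider the step with $\varphi=\psi_{j-1}$. The conditional distribution $\psi_{j-1}/\psi_j$ has a model of size at most $2m$, obtained by joining a smallest model of $\psi_{j-1}$ to a smallest model of $\psi_j$ with inverted parameters. Theorem 1 therefore bounds the number of values of $f$.

All powers $f^i$ and all indicators $\chi_c$ are functions of the row, so Eq. 3 bounds their ranks. This applies although the algorithm holds different models, because rank depends only on the function. Also, Lemma 5 with $D=k$, applied to a smallest model of $\psi_j$, gives $rk(\psi_j)\le6\lceil\log(2m)\rceil+15$. By Lemma 4, no step fails once the budget reaches some $t^*=O_q(\log^{4q}(2m))$.

It remains to show that a run with budget $t$ takes time polynomial in $L$ and $N=(nq)^t$. We need the following operations on models with rational or integer-vector parameters.

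- Fixing a variable, or forming $h_b-h_a$, multiplies each parameter by $0$ or $\pm1$ and adds no terms.
- Two scalar models are multiplied by taking pairwise conjunctions.
- Inner products are given by
$$\sum_x\langle h(x),h'(x)\rangle=\sum_{s,s'}\langle\gamma_s,\gamma'_{s'}\rangle\prod_i|H_i^s\cap H_i^{s'}|,$$
where $H_i^s$ is the set of values that $s$ allows for $X_i$. This provides the zero test in Algorithm 1 and, through Gram matrices, the test for dependence in Algorithm 2.

Models over $(\mathbb Q_{>0},\cdot)$ are converted to integer vectors by factor refinement. By Lemma 4, each use of Compress thus takes time polynomial in $n$, $q$, $N$ and the length of its argument. The roots in Line 3 are found in polynomial time by factoring over $\mathbb Q$ [11].

The values of $f$ have length polynomial in that of the input to Algorithm 2. The values of $f^i$ are at most $N$ times longer, and by Lemma 4 the compressed parameters are signed sums of at most $2^t\le N$ values. In particular, the parameters of $\chi_c$ have absolute value at most $N$. So one call of Algorithm 2 takes time polynomial in $L$, $N$ and the length of its input.

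Finally, these lengths do not compound from one variable to the next. A value of $\psi_j$ is a sum of at most $2^L$ products of original parameters, with a common denominator of at most $L$ bits. It therefore has $O(L)$ bits. By Lemma 4, the model returned for $\psi_j$ has at most $N$ terms, with parameters of $O(2^tL)$ bits, independently of $j$. Summing over $j\le J$ and $t\le t^*$ proves Theorem 3. ∎

### 3.3 Benefits and limits of the procedure

Suppose the algorithm of [16] is run on any model of $\psi$ in the sense of Definition 2. The elements it holds after $j$ steps form a model of $\psi_j$. The same is true of the table entries held by bucket elimination [7] or by contextual variable elimination [14]. For fixed $q$ and the same order, the time in Theorem 3 is therefore quasi-polynomial in $L$ and in the space that any of these procedures needs on its most favorable representation. The dependence on the representation that this removes can be exponential.

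**Example 3** *Let $A=(A_1,\dots,A_k)$ be a binary address of one of $2^k$ binary variables $Y_a$, let $V$ be binary, and let $\psi=2^{VY_A}$. Eliminate $V$, then the $Y_a$, and then $A$. The function $\psi$ and all its marginals have models of size at most $2^{k+1}$.*

*Now suppose $\psi$ is given by its positive model, which has the $3^k$ terms*

$$(V=1)\wedge(Y_a=1)\wedge\bigwedge_{i\in I}(A_i=1),\qquad I\supseteq\{i:a_i=1\}.$$

*The terms with $I=\{1,\dots,k\}$ alone have $2^{2^k}$ different conjunctions, all of which the algorithm of [16] generates in its first step. Theorem 3 gives time $2^{\mathrm{poly}(k)}$ on the same input.*

The existence of small marginals does not by itself make them easy to find. By Valiant & Vazirani (1986) [15], satisfiability reduces in randomized polynomial time to the case of CNF formulas with at most one satisfying assignment. Take such a formula on $n$ variables, and let $u(x)$ be the number of clauses that $x$ violates. The violation of a clause is a term. The following constructions show that each of three extensions of Theorem 3 would give a randomized quasi-polynomial algorithm for satisfiability.

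*Zero parameters.* Give each violation the parameter zero. Every marginal is then zero or the indicator of a single instance, and has a model of size at most $n+1$. The normalizing constant decides the formula.

*Maximization in place of summation.* Add a binary variable $V$, to be eliminated first, and use the strictly positive function

$$\psi(0,x)=1,\qquad\psi(1,x)=2^{\,n+2-(2n+2)u(x)} .$$

Every max-marginal equals $2^{n+2}$ on the instance that extends to the satisfying assignment, if there is one, and equals one elsewhere. It has a model of size at most one, and the overall maximum decides the formula.

*Approximately small marginals.* Sum the same function over $V$ and $j$ further variables. The result is within a factor $1+2^{-n}$ of the function that equals $2^j+2^{n+2}$ on that same instance and $2^j$ elsewhere, which has a model of size at most two. The normalizing constant is at most $2^n+1$ for an unsatisfiable formula and at least $2^{n+2}$ otherwise. Approximating it within a factor $3/2$ therefore decides the formula.
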